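# Trading Spare Capacity for Scheduler Memory When Guaranteeing Worst-Case Services

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-based scheduling, introduced by Xu and Andersland, tracks each flow's worst-case service as a state and derives from these states the polytope of schedules that are safe in the current slot. Even in its leanest form, the state is an infinite vector. We determine how far it can be compressed when the server has a small fraction $\varepsilon$ of spare capacity. Every system of $n$ worst-case services that is schedulable at capacity $c$ can be rounded up to one that is schedulable at capacity $\lceil(1+\varepsilon)c\rceil$ and whose state, in slot $t$, occupies $O(n\varepsilon^{-1}\log(t/\varepsilon)+n\log c)$ bits. This state determines the rounded system's entire feasible polytope.

Conversely, when $\varepsilon$ is small, $t\ge\varepsilon^{-2}$, and $c\ge n\ge\varepsilon^{-1}\log t$, some systems force every deterministic scheduler that observes queue lengths and a clock to hold $\Omega(n\varepsilon^{-1}\log t)$ bits, even if it gives up all flexibility. The bounds match when $c\le t^{1/\varepsilon}$. In this range, if also $c\ge128n$, restricting attention to dual-curve services saves at most a factor of $O(\log(1/\varepsilon))$. Without rounding or spare capacity, reporting the feasible polytope of $n$ identical four-piece service curves can take $n(t-1)\log(c/n^2)$ bits.

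## 1 Introduction

How much must a scheduler remember to honor worst-case guarantees to competing flows? Xu and Andersland [11, 12] model each guarantee as a state, from which they obtain all schedules that keep every guarantee within reach. They shrink this state in stages, from a map between cumulative vectors, to a matrix, to a pair of vectors, which they finally suggest making piecewise-linear. None of these stages bounds the size of the state, as the following example shows.

**Example 1.1.** Suppose that $n$ flows share a server of capacity $c=nr$, and that each is guaranteed $r$ tasks per slot after a latency of $2^{20}$ slots. In each of the first $2^{20}$ slots, each flow receives either $r$ tasks or none, and the scheduler, as it may, defers them all. Every arrival pattern leaves a different list of deadlines. So each flow's state holds $2^{20}$ bits, although its service curve has only two linear pieces. Yet a scheduler that offers every flow $r$ tasks in every slot meets all guarantees and remembers nothing.

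The size of the exact state, then, says little about the memory that is needed. A scheduler may serve tasks early, and spare capacity lets it be imprecise. In this paper, we show that, with many flows, the memory needed is inversely proportional to the spare capacity. Our contributions follow. Throughout, the $n$ flows are fixed, $c$ is a capacity at which they are schedulable, schedulers are deterministic and observe only queue lengths and the slot number, and logarithms are base two.

- **Rounding Services to Finite States:** For $0<\varepsilon\le1$, every schedulable system is dominated by a rounded system that needs capacity $\lceil(1+\varepsilon)c\rceil$ and $O(n\varepsilon^{-1}\log(t/\varepsilon)+n\log c)$ bits of state in slot $t\ge 2$. The bound holds however schedules are selected from the rounded system's feasible polytope.

- **Proving the Rounding Optimal:** If $\varepsilon\le2^{-11}$, $t\ge\varepsilon^{-2}$, and $c\ge n\ge\varepsilon^{-1}\log t$, some min-plus systems need $\Omega(n\varepsilon^{-1}\log t)$ bits at capacity $(1+\varepsilon)c$ under every scheduler. For $c\le t^{1/\varepsilon}$, the tradeoff is thus settled up to a constant factor, and keeping a polytope of choices costs no more than keeping the guarantees.

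- **Limiting the Benefit of Dual-Curve Services:** If, in addition, $\varepsilon\le2^{-18}$ and $c\ge128n$, even service curves need $\Omega(n\varepsilon^{-1}\log t/\log(1/\varepsilon))$ bits.

- **Showing That Rounding Is Needed:** At capacity $c$, a multiple of $n\ge2$, reporting the exact polytope of identical four-piece service curves can take $n(t-1)\log(c/n^2)$ bits. So piecewise-linearity does not keep the state small.

### 1.1 A Fourth Specialization

Service curves [3] can be guaranteed by computing a deadline for each task and serving the earliest deadline first [8]. The rotating priority queues of [6] approximate this order by placing deadlines on a uniform grid. Aligning time windows to dyadic grids, at the cost of a constant factor in capacity, is also a familiar device [2]. Blocks whose lengths grow geometrically underlie the sliding-window counters of [4].

We borrow these ideas, but apply them to the worst-case service itself. Both the endpoints of each window and the amount owed over it are rounded, with a precision proportional to the window's length. The result is again a worst-case service, so the theory of [12] applies to it unchanged. Its state is a staircase, and schedulability limits the staircase's total height so much that a step costs only a constant number of bits on average.

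### 1.2 Three Lower Bounds

The lower bounds of [10] concern the time a scheduler spends on each packet, not its memory. The streaming bounds of [4] concern memory, but they assume that queries about the past must be answered, and a scheduler can evade a query by serving more than it owes. Per-flow state can be moved into packet headers [9], but our model counts such tags as memory. We know of no earlier bound that trades memory against spare capacity for these guarantees.

To prevent evasion, we fill many nested windows to capacity at once. The scheduler must then give most flows almost exactly what they are owed in each window, and in doing so it reveals their past arrivals. Service curves are harder because they cannot distinguish windows of equal length. We separate such windows using digits and strict convexity, an idea of Behrend [1]. Our variant lets the digit ranges grow doubly exponentially, which keeps the resulting function Lipschitz. The third bound reads the arrival history directly off the reported polytopes.

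Section 2 recalls the service model and defines memory. Section 3 introduces rounded services, Section 4 proves them optimal, and Section 5 treats dual-curve services. Proofs are deferred to the appendices.

## 2 The Service Model

In this section, we restate what we need from [12], counting time from slot $0$, and then define a scheduler's memory.

### 2.1 Worst-Case Services

Tasks have unit size and belong to $n$ flows, indexed by $\omega$. We drop this index when discussing a generic flow. For $j>0$, let $Q_j$ count the tasks that are queued initially or arrive before slot $j$, and let $D_j$ count those served before slot $j$. Set $Q_0=D_0=0$. In slot $t$, the queue length is $q=Q_{t+1}-D_t$. A schedule is ***valid*** at capacity $c$ if it serves $d\le q$ tasks from each flow and at most $c$ in total.

A ***worst-case service***, $\psi$, maps each sequence $Q$ to a non-decreasing sequence of natural numbers $\psi(Q)\le Q$. It is ***guaranteed*** if $D\ge\psi(Q)$ for every $Q$. Its ***spectrum*** is
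$$\lambda_{ij}:=\max_Q\,(\psi_j(Q)-Q_i)^+ ,$$
which is non-increasing in $i$ and non-decreasing in $j$. Its ***residual demand*** at time $t$ is
$$U_t(j):=\Big(\max_{Q'}\psi_j(Q')-D_t\Big)^+,\qquad j\ge t,$$
where $Q'$ ranges over the sequences that agree with $Q$ up to index $t$. In the terms of [12], $U_t$ is the $0$th row of the updated spectrum. A ***system*** assigns a worst-case service to each flow.

**Theorem 2.1** ([12], Sections 3–5 and 7).

*(a) A causal scheduler can guarantee a system at capacity $c$ if and only if the system is **schedulable**, that is,*
$$\sum_\omega\lambda^\omega_{ij}\le c(j-i)\qquad\forall\, i\le j. \tag{1}$$

*(b) For a schedulable system, call a valid schedule in slot $t$ **feasible** if*
$$\sum_\omega U^\omega_{t+1}(j)\le c(j-t-1)\qquad\forall\, j\ge t+1. \tag{2}$$
*If all earlier schedules were feasible, a feasible schedule exists whatever the arrivals. A causal scheduler guarantees the system if and only if it always selects feasible schedules. These are the integer points of the **feasible polytope**.*

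*(c) Every worst-case service is dominated by a min-plus service with the same spectrum.*

A ***service curve*** is a non-decreasing integer sequence $v$ with $v_0=0$. For an initially empty flow, it defines
$$\psi_j(Q)=\min_{i\le j}\,(Q_i+v_{j-i}).$$
Service curves are special cases of dual-curve services, which are special cases of min-plus services. As $\lambda_{ij}\le v_{j-i}$, a system of service curves is schedulable if $\sum_\omega v^\omega_L\le cL$ for all $L$.

### 2.2 Memory

**Definition 2.2.** A ***scheduler*** starts with a fixed memory value, $\sigma_0$. In slot $t$, it maps $t$, $\sigma_t$, and the $n$ queue lengths to a valid schedule and a new value, $\sigma_{t+1}$. It ***holds*** $B$ bits in slot $t$ if $\sigma_t$ takes $2^B$ values as the arrivals vary.

The map may depend arbitrarily on the system. So computation, the clock, and the static description of the services are all free, and only information about the past is counted. The update rules of [12] use only $q$ and $d$, so they fit this definition.

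## 3 Rounded Services

In this section, we round an arbitrary worst-case service upward. We show that this costs little capacity and leaves few possible states.

### 3.1 Definition and the Spectrum

Fix a system that is schedulable at capacity $c$, a number $0<\varepsilon\le1$, and an integer $c'$ with $(1+\varepsilon)c\le c'\le2c$. Let $K$ be the least power of two with $K\ge1+3/\varepsilon$, so that $K\le8/\varepsilon$.

For $i<j$, the ***grain*** $g=g(i,j)$ is the largest power of two $g\ge2$ such that
$$\lfloor j/g\rfloor-\lfloor i/g\rfloor\ge K,$$
or $1$ if there is none. It is roughly $(j-i)/K$. The ***enlarged window*** has endpoints
$$i^-:=g\lfloor i/g\rfloor\qquad\text{and}\qquad j^+:=g\lfloor j/g\rfloor+g-1 .$$
Amounts are rounded to the grid $\mathbb G_g:=\{\lfloor k\theta_g\rfloor: k\in\mathbb N\}$, where $\theta_g:=cg/n$ for $g\ge2$ and $\theta_1:=c/(nK)$. These grids are nested, in that $\mathbb G_{2g}\subseteq\mathbb G_g$.

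**Definition 3.1.** For $i<j$, let $T_{ij}(x)$ be the least element of $\mathbb G_{g(i,j)}$ that is at least $x+\lambda_{i^-j^+}$, and let $T_{jj}(x):=x$. The ***rounded service*** of $\psi$ is
$$\tilde\psi_j(Q):=\min_{i\le j}T_{ij}(Q_i).$$

**Theorem 3.2.** *Each $\tilde\psi^\omega$ is a worst-case service with $\tilde\psi^\omega\ge\psi^\omega$, and the rounded system is schedulable at capacity $c'$.*

It therefore suffices to guarantee the rounded system, and Theorem 2.1 describes all the ways of doing so.

### 3.2 The Update Rule and the Size of the State

A large enough burst in slot $t$ makes every term with $i>t$ in Definition 3.1 irrelevant. So the residual demand of $\tilde\psi$ is
$$U_t(j)=\Big(\min_{i\le t}T_{ij}(Q_i)-D_t\Big)^+ . \tag{3}$$
As $Q_{t+1}=D_t+q$, serving $d$ tasks in slot $t$ gives $D_{t+1}=D_t+d$ and
$$U_{t+1}(j)=\big(\min\{U_t(j),\,T_{t+1,j}(D_t+q)-D_t\}-d\big)^+,\qquad j\ge t+1. \tag{4}$$
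By (2) and (4), the pairs $(D^\omega_t,U^\omega_t)$ and the queue lengths determine all feasible schedules, and the pairs can be updated after any of them. Although $U_t$ is an infinite vector, it can take few values.

**Theorem 3.3.** *Suppose that every schedule selected is feasible for the rounded system at capacity $c'$. Then, over all arrivals and all such selections, the collective state $(D^\omega_t,U^\omega_t)_\omega$ in slot $t\ge1$ takes at most $2^{n\beta}$ values, where*
$$\beta=7K\log t+2K\log(10K)+\log(2ct+1).$$

So priority vertices, fair centroids, and max-slack schedules of the rounded system can all be selected within this memory. The rounding needs no advance knowledge of $t$, and the original services need have no structure at all.

## 4 The Memory Lower Bound

In this section, we show that no other method improves on Theorem 3.3 by more than a constant factor. We first give a general counting lemma and then construct a system to which it applies.

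### 4.1 Nested Windows

Fix a slot $t$ and integers $t/2\ge a_1>\dots>a_m\ge1$, with $m\ge2$. They define nested windows $[s_k,t_k)$, where
$$s_k:=t-a_k\qquad\text{and}\qquad t_k:=t+a_k .$$
We call $n':=\lfloor n/2\rfloor$ of the flows ***data flows*** and the rest ***guards***. Each data flow stores one bit per window in its arrivals. The guards claim all of the capacity that the data flows are not owed.

**Lemma 4.1.** *Suppose that each array $x=[x^\omega_k]\in\{0,1\}^{n'(m-1)}$, indexed by data flows $\omega$ and by $k<m$, is assigned a pattern of arrivals before slot $t$. Suppose that there are constants $B_k$, $C_k$, and $\eta_k$, independent of $x$ and $\omega$, such that the following hold whenever every flow receives at least $2ct$ tasks in slot $t$ and none later.*

- *(L1) For every data flow and every $k$, $\psi_{t_k}(Q)=Q_{s_k}+B_k$.*
- *(L2) For every $k$, the guards' services force at least $2ca_k-n'B_k$ of their tasks to be served during $[s_k,t_k)$.*
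- *(L3) For every data flow and every $k<m$, $Q_{s_k}-Q_{s_m}=C_k+\eta_kx_k$, where $\eta_k\ge64\,\varepsilon ca_k/n'$.*

*Then every scheduler that guarantees the system at capacity at most $(1+\varepsilon)c$ holds at least $0.45\,n'(m-1)$ bits in slot $t$.*

The precision required by (L3) is proportional to the window's length, which suggests spacing the windows geometrically. Given a power of two $N$ and a non-empty set $S\subseteq\{0,\dots,N-1\}$, the ***ladder*** on $S$ consists of the numbers
$$4^e(4N+y),\qquad y\in S,\quad 0\le e<E:=\lceil(\log t)/4\rceil,$$
listed in decreasing order as $a_1,\dots,a_m$, where $m=E|S|$. We call $e$ the ***level*** of $a_k$ and write $\Delta_k:=4^e$. Then
$$a_k<5N\Delta_k\qquad\text{and}\qquad a_k-a_{k+1}\ge\Delta_k\ge\Delta_{k+1}. \tag{5}$$
Suppose that $N\le2^{-11}/\varepsilon$, $t\ge\varepsilon^{-2}$, and $n\ge\varepsilon^{-1}\log t$. Then $a_1<5N\sqrt t\le t/2$ and $2\le m\le n/2$, so each window can have its own guard.

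### 4.2 The Tradeoff

General worst-case services can treat each window separately, so we may use the full ladder, $S=\{0,\dots,N-1\}$.

**Theorem 4.2.** *Let $0<\varepsilon\le2^{-11}$, $t\ge\varepsilon^{-2}$, and $c\ge n\ge\varepsilon^{-1}\log t$. There is a system of $n$ min-plus services, schedulable at capacity $c$, such that every scheduler that guarantees it at capacity at most $(1+\varepsilon)c$ holds $\Omega(n\varepsilon^{-1}\log t)$ bits in slot $t$.*

**Corollary 4.3.** *If also $c\le t^{1/\varepsilon}$, then the least memory that suffices in slot $t$, at capacity $\lfloor(1+\varepsilon)c\rfloor$, for every system of $n$ flows schedulable at capacity $c$, is*
$$\Theta\!\left(\frac{n\log t}{\varepsilon}\right)\ \text{bits}.$$

In this range, halving the spare capacity doubles the memory per flow, up to a constant factor. The lower bound applies to schedulers that offer no choices at all, while the upper bound retains a whole polytope of them. The implied constants are absolute, and we have not optimized them.

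A scheduler that observed old backlogs separately from new arrivals could store information in the backlogs. This would lower the bounds of Theorems 4.2 and 5.2 by at most $n\log(ct+1)$ bits, because no backlog carried into slot $t$ exceeds $ct$ in our constructions.

## 5 Dual-Curve Services

In this section, we show that the last specialization of [12] does little to reduce the memory. We first extend the lower bound to service curves, and hence to dual-curve services. We then consider their exact polytopes and return to Example 1.1.

### 5.1 Windows of Equal Length

Under a service curve, $\psi_{t_k}(Q)$ is a minimum over all starting slots. For (L1), this minimum must be attained at $s_k$ whichever bits are stored. The obstacle is that $[s_l,t_k)$ has the same length as $[s_p,t_p)$ whenever $a_k+a_l=2a_p$.

One remedy is to take $S$ free of three-term arithmetic progressions, but the density of such sets decays faster than any power of $1/\log N$ [5]. We instead allow progressions and make them unprofitable.

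**Lemma 5.1.** *For every power of two $N$, there are a set $S\subseteq\{0,\dots,N-1\}$, with $|S|\ge N/(2\log4N)$, and a function $f:S\to\{0,\dots,64N\}$ such that, for all $y,y',y''\in S$ that are not all equal,*
$$f(y')+f(y'')-2f(y)+128\,|y'+y''-2y|\ge1. \tag{6}$$

The constant $128$ does not grow with $N$. This matters because it becomes the slope of a service curve, and slopes consume capacity.

**Theorem 5.2.** *Let $0<\varepsilon\le2^{-18}$, $t\ge\varepsilon^{-2}$, $n\ge\varepsilon^{-1}\log t$, and $c\ge128n$. There is a system of $n$ service curves, schedulable at capacity $c$, such that every scheduler that guarantees it at capacity at most $(1+\varepsilon)c$ holds*
$$\Omega\!\left(\frac{n\log t}{\varepsilon\log(1/\varepsilon)}\right)$$
*bits in slot $t$.*

For fixed $\varepsilon$, and within the range of Corollary 4.3, service curves thus need the same order of memory as arbitrary worst-case services. We do not know whether the factor $\log(1/\varepsilon)$ can be removed.

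### 5.2 Exact Polytopes

Rounding changes the feasible polytope. The next theorem shows that some change is unavoidable, even for very simple curves. We say that a scheduler ***reports*** the polytope if, in every slot, the set of feasible schedules is a function of the slot number, the scheduler's memory, and the queue lengths.

**Theorem 5.3.** *Let $n\ge2$ and $t\ge2$, and let $c$ be a multiple of $n$. There is a system of $n$ identical service curves with at most four linear pieces, schedulable at capacity $c$, with the following properties. It can be guaranteed at capacity $c$ with no memory. Every scheduler that guarantees it at capacity $c$ and reports its polytope holds at least $n(t-1)\log(c/n^2)$ bits in slot $t$.*

When $c$ is much larger than $n^2$, this is nearly the cost of recording every arrival count. It holds even though the scheduler may select the schedules that make its reports easiest.

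### 5.3 Revisiting Example 1.1

**Example 5.4.** Give the server in Example 1.1 capacity $\lceil22c/21\rceil$, so that $\varepsilon=1/21$ and $K=64$. In slot $t=2^{20}$, Theorem 3.3 bounds the state of the rounded system by $10{,}200+\log(2ct+1)$ bits per flow. For any realistic $c$, this is about one percent of the exact state, and every feasible schedule of the rounded system can still be selected.

In this example, a scheduler content with one fixed policy needs no memory. Theorem 5.2 shows that other service curves are not so forgiving.

## References

[1] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA* 32, 1946.

[2] M. A. Bender, M. Farach-Colton, S. P. Fekete, J. T. Fineman, and S. Gilbert. Reallocation problems in scheduling. arXiv:1305.6555, 2013.

[3] R. L. Cruz. Quality of service guarantees in virtual circuit switched networks. *IEEE J. Sel. Areas Commun.* 13(6), 1995.

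[4] M. Datar, A. Gionis, P. Indyk, and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM J. Comput.* 31(6), 2002.

[5] Z. Kelley and R. Meka. Strong bounds for 3-progressions. *FOCS*, 2023.

[6] J. Liebeherr, D. E. Wrege, and D. Ferrari. Exact admission control for networks with a bounded delay service. *IEEE/ACM Trans. Netw.* 4(6), 1996.

[7] E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 1934.

[8] H. Sariowan, R. L. Cruz, and G. C. Polyzos. SCED: A generalized scheduling policy for guaranteeing quality-of-service. *IEEE/ACM Trans. Netw.* 7(5), 1999.

[9] I. Stoica and H. Zhang. Providing guaranteed services without per flow management. *SIGCOMM*, 1999.

[10] J. Xu and R. J. Lipton. On fundamental tradeoffs between delay bounds and computational complexity in packet scheduling algorithms. *SIGCOMM*, 2002.

[11] Y. Xu and M. S. Andersland. Worst-case services and state-based scheduling. arXiv:2108.06062, 2021.

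[12] Y. Xu and M. S. Andersland. Exploiting scheduling flexibility via state-based scheduling when guaranteeing worst-case services. arXiv:2604.13507, 2026.

## A Proofs for Section 3

For a power of two $h$, an ***$h$-block*** is a set of integers on which $\lfloor\cdot/h\rfloor$ is constant. The grain has two properties that follow from its definition.

- **(G1)** $g=g(i,j)$ is non-increasing in $i$ and non-decreasing in $j$. Also, $j-i<2Kg$, because $2g$ fails the defining inequality. If $g\ge2$, then $j-i>(K-1)g$.
- **(G2)** If $g(i,j)\ge h$, then moving $i$ and $j$ within their $h$-blocks changes neither the grain nor the enlarged window. This is because the floors at all scales $h,2h,4h,\dots$ are unchanged.

**Proof of Theorem 3.2.** Fix $i$ and increase $j$. By (G1), the enlarged window grows and the grid becomes coarser, so $T_{ij}(x)$ does not decrease. Also, $T_{ij}(x)\ge x$, so the additional term in $\tilde\psi_{j+1}(Q)$ is at least $Q_j$. As $Q_j\ge\tilde\psi_j(Q)$, it follows that $\tilde\psi(Q)$ is non-decreasing and at most $Q$. So $\tilde\psi$ is a worst-case service.

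For $i<j$, we have $T_{ij}(Q_i)\ge Q_i+\lambda_{ij}\ge\psi_j(Q)$, and $T_{jj}(Q_j)=Q_j\ge\psi_j(Q)$. So $\tilde\psi\ge\psi$.

Rounding an integer up to $\mathbb G_g$ adds less than $\theta_g$. So the spectrum of $\tilde\psi$ satisfies $\tilde\lambda_{ij}\le\lambda_{i^-j^+}+\theta_g$, and (1) gives
$$\sum_\omega\tilde\lambda^\omega_{ij}\le c(j^+-i^-)+n\theta_g .$$
If $g=1$, the right side is $c(j-i)+c/K$. If $g\ge2$, it is at most $c(j-i)+3cg$, where $g<(j-i)/(K-1)$ by (G1). In both cases, it is at most $(1+\varepsilon)c(j-i)\le c'(j-i)$. ∎

**Proof of Theorem 3.3.** The counters $D_t^\omega$ take at most $(2ct+1)^n$ values jointly. We fix them and count the possible residual demands. Feasibility gives $U_t(t)=0$, so only $j>t$ matters. Write
$$O(j):=\min_{i\le t}T_{ij}(Q_i).$$
This is non-decreasing in $j$, and $U_t(j)=(O(j)-D_t)^+$ by (3). For each power of two $g$, let ***zone*** $g$ be the set of $j>t$ with $g(t,j)=g$.

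First suppose that $g>t$. All $i\le t$ lie in one $g$-block. By (G2), for $j$ in zone $g$, the maps $T_{ij}$ with $i\le t$ coincide. So $O(j)=T_{0j}(0)$, which does not depend on the arrivals.

Now suppose that $g\le t$. By (G1) and (G2), zone $g$ is a union of at most $2K$ consecutive $g$-blocks. For $j$ in this zone and $i\le t$, we have $g(i,j)\ge g$. Therefore $O$ is constant on each block, by (G2), and takes its values in $\mathbb G_g$, because the grids are nested.

For each flow and block, let $\nu$ be the number of elements of $\mathbb G_g$ in $(D_t,\,D_t+U_t(j)]$. Then $\nu$ determines $U_t(j)$, it is non-decreasing from block to block, and $\nu\le U_t(j)/\theta_g+1$. Since the previous schedule was feasible,
$$\sum_\omega U^\omega_t(j)\le c'(j-t)<4Kcg .$$
So the first values of $\nu$ and their subsequent increments form an array of at most $2Kn$ natural numbers whose sum is at most $4Kcg/\theta_g+n$.

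If $g\ge2$, this sum is at most $5Kn$, so there are at most $\binom{7Kn}{2Kn}\le2^{7Kn}$ arrays. There are at most $\log t$ such zones. If $g=1$, the sum is at most $5K^2n$, so the number of arrays is at most
$$\binom{2Kn+5K^2n}{2Kn}\le(10K)^{2Kn}.$$
Multiplying these counts gives $2^{n\beta}$. ∎

## B Proofs for Section 4

**Proof of Lemma 4.1.** Fix a scheduler, and choose $Z$ to exceed by $2ct$ every backlog that any of the patterns can leave before slot $t$. For each $x$, let the arrivals in slot $t$ bring every queue length to exactly $Z$, and let nothing arrive later. All schedules from slot $t$ on are then determined by $\sigma_t$.

For each data flow, let
$$e^\omega_k:=D^\omega_{t_k}-Q^\omega_{s_k}-B_k ,$$
which is non-negative by (L1). As $D_{s_k}\le Q_{s_k}$, the flow is served at least $B_k+e^\omega_k$ tasks during $[s_k,t_k)$. At most $2(1+\varepsilon)ca_k$ tasks are served in this window, so (L2) gives
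$$\sum_\omega e^\omega_k\le2\varepsilon ca_k. \tag{7}$$

For $k<m$, the service to data flow $\omega$ during $[t_m,t_k)$ is determined by $\sigma_t$. By (L3), it equals
$$C_k+B_k-B_m+\eta_kx^\omega_k+e^\omega_k-e^\omega_m .$$
Estimate $x_k^\omega$ by the bit that fits this quantity best when the last two terms are ignored. The estimate can be wrong only if $e^\omega_k+e^\omega_m\ge\eta_k/2$. By (7) and $a_m\le a_k$, this happens for at most $8\varepsilon ca_k/\eta_k\le n'/8$ flows.

Let $M=n'(m-1)$. We have shown that all arrays $x$ leading to the same $\sigma_t$ lie within Hamming distance $M/8$ of a single array. Such a ball has at most $2^{H(1/8)M}\le2^{0.55M}$ elements, where $H$ is the binary entropy function. So $\sigma_t$ takes at least $2^{0.45M}$ values. ∎

**Proof of Theorem 4.2.** Let $N$ be the largest power of two not exceeding $2^{-11}/\varepsilon$, and use the ladder on $\{0,\dots,N-1\}$. Then $m=\Omega(\varepsilon^{-1}\log t)$. Put $r:=\lfloor c/n\rfloor$, so that $c/6\le n'r\le c/2$. Set $a_{m+1}:=0$. All flows start empty.

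*The services.* Call $Q$ *regular* if at most $2r$ tasks arrive in each slot before $t$, and at least $2ct$ arrive in slot $t$. For regular $Q$ and $j\ge t_m$, a data flow is guaranteed
$$\psi_j(Q):=Q_{s_k}+2ra_k,\qquad\text{where $k$ is the least index with } t_k\le j .$$
In all other cases, $\psi_j(Q):=0$. Regularity makes $\psi(Q)$ non-decreasing and at most $Q$.

Let $G_k:=2(c-n'r)(a_k-a_{k+1})$. If guard $k$ receives nothing before slot $s_k$ and at least $G_k$ tasks in that slot, it is guaranteed $\psi_j=G_k$ for all $j\ge t_k$. It is guaranteed nothing otherwise. Any remaining flows are guaranteed nothing.

*Schedulability.* All spectral values vanish unless $i\le t$ and $j\ge t_m$. In that case, let $b:=t-i$, and let $k$ be the least index with $t_k\le j$. Each data flow has $\lambda_{ij}\le2r\max\{a_k,b\}$. Guard $l$ contributes $G_l$ if $a_l\le\min\{a_k,b\}$, and nothing otherwise. Since $2n'r\le c$,
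$$\sum_\omega\lambda^\omega_{ij}\le2n'r\max\{a_k,b\}+2(c-n'r)\min\{a_k,b\}\le c(a_k+b)\le c(j-i).$$

*The arrivals.* Guard $k$ receives $G_k$ tasks in slot $s_k$. With $x_m:=0$, each data flow receives at most $2r$ tasks per slot, chosen so that
$$Q_{s_k}=rs_k+r\Delta_kx_k\qquad\text{for all } k .$$
This is possible because $s_1\ge\Delta_1$ and because, by (5), the required increment over $[s_k,s_{k+1})$ lies between $0$ and $2r(s_{k+1}-s_k)$.

Now (L1) holds with $B_k=2ra_k$. The tasks owed to guards $k,\dots,m$ both arrive and fall due within $[s_k,t_k)$, and they number $2(c-n'r)a_k$. So (L2) holds. Finally, (L3) holds with $\eta_k=r\Delta_k$, because
$$\eta_k\ge\frac{ra_k}{5N}\ge\frac{2^{11}\,\varepsilon ca_k}{30\,n'}\ge\frac{64\,\varepsilon ca_k}{n'} .$$

Lemma 4.1 gives the bound for this system. By Theorem 2.1(c), each service can be replaced by a dominating min-plus service without changing the spectra. A scheduler that guarantees the new system also guarantees the old one. ∎

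**Proof of Corollary 4.3.** The lower bound is Theorem 4.2. As $\varepsilon c\ge\log t\ge2$, we have $\lfloor(1+\varepsilon)c\rfloor\ge(1+\varepsilon/2)c$. Apply Theorems 3.2 and 3.3 with $\varepsilon/2$ in place of $\varepsilon$, and select feasible schedules by any fixed rule. Since $\log(1/\varepsilon)\le\log t$ and $\log c\le\varepsilon^{-1}\log t$, we obtain $\beta=O(\varepsilon^{-1}\log t)$. ∎

## C Proofs for Section 5

**Proof of Lemma 5.1.** Let $\|y\|_P$ denote the distance from $y$ to the nearest multiple of $P$. We claim that, if $\|y\|_P\le P/4$, then
$$\|y+d\|_P^2+\|y-d\|_P^2-2\|y\|_P^2\ \begin{cases}\ge0&\text{for all } d,\\ =2d^2&\text{if } |d|\le P/4.\end{cases} \tag{8}$$
By symmetry and periodicity, we may assume that $0\le y\le P/4$ and $0\le d\le P/2$. If $y+d\le P/2$, the left side is $2d^2$. Otherwise, it is
$$(P-y-d)^2+(d-y)^2-2y^2=(P-d)^2+d^2-2yP\ge\tfrac12P^2-\tfrac12P^2=0 .$$

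Define $P_i:=2^{2^i+i+2}$. Then $P_0=8$, and for $i\ge1$, $P_i=2^{-i}P_{i-1}^2\ge4P_{i-1}$. Let $\ell\ge1$ be the least index with $P_\ell\ge4N$, so that $2^\ell\le2\log4N$. Put
$$F(y):=\sum_{i=1}^\ell\frac{\|y\|_{P_i}^2}{P_{i-1}^2}.$$
The $i$th term is Lipschitz with constant $P_i/P_{i-1}^2=2^{-i}$. So $F$ is $1$-Lipschitz, and $0\le F(y)\le|y|$.

Let $S$ consist of those $y\in\{0,\dots,N-1\}$ whose binary digits of weights $P_i/2$ and $P_i/4$ agree for each $i=1,\dots,\ell$. These pairs of digits are disjoint, and each condition keeps at least half of the candidates. So $|S|\ge2^{-\ell}N\ge N/(2\log4N)$. Every $y\in S$ satisfies $\|y\|_{P_i}\le P_i/4$ for all these $i$.

Take $y\in S$ and an integer $d$ with $0<|d|<N$. Let $i\ge1$ be the least index with $|d|\le P_i/4$, so that $i\le\ell$. By (8), every term of $F$ contributes a non-negative amount to $F(y+d)+F(y-d)-2F(y)$, and the $i$th term contributes $2d^2/P_{i-1}^2$. This is at least $1/32$ if $i=1$, and more than $1/8$ if $i>1$. So
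$$F(y+d)+F(y-d)-2F(y)\ge1/32. \tag{9}$$

Now let $y,y',y''\in S$ be not all equal. Put $d:=y'-y$ and $\mu:=|y'+y''-2y|$. As $y''$ is at distance $\mu$ from $y-d$,
$$F(y')+F(y'')-2F(y)+2\mu\ \ge\ F(y+d)+F(y-d)-2F(y)+\mu\ \ge\ 1/32 .$$
The last step uses (9) if $d\ne0$, and $\mu\ge1$ if $d=0$. Set $f:=\lfloor64F\rfloor$. Multiplying by $64$ and taking floors loses less than $2$, so the left side of (6) is a positive integer. ∎

**Proof of Theorem 5.2.** Let $N$ be the largest power of two not exceeding $2^{-18}/\varepsilon$, and use the ladder on the set $S$ of Lemma 5.1. Then $m=\Omega(\varepsilon^{-1}\log t/\log(1/\varepsilon))$. For $a_k=\Delta_k(4N+y)$, put $F_k:=\Delta_kf(y)$.

*Extending (6) across levels.* We claim that, for all $k,l,p$ that are not all equal,
$$F_k+F_l-2F_p+128\,|a_k+a_l-2a_p|\ge\Delta_k. \tag{10}$$
If the three indices share a level, this is (6) multiplied by $\Delta_k$. Otherwise, let $e$ be the highest of their levels, and let $A:=4N\cdot4^e$. Numbers at level $e$ lie in $[A,5A/4)$, and those at lower levels are less than $5A/16$.

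- If $p$ is at level $e$, then one of $k$ and $l$ is lower, so $2a_p-a_k-a_l>7A/16$.
- If $p$ is lower, then $a_k+a_l-2a_p>3A/8$.

As $F_p\le16A$, the left side of (10) is at least $48A-32A\ge\Delta_k$.

*Two Lipschitz functions.* Given a data flow's bits, and with $x_m:=0$, we use the extension formula of [7] to define
$$\varphi(a):=\min_l\big(F_l+\Delta_lx_l+128\,|a-a_l|\big),\qquad w(L):=\min_p\big(-2F_p+128\,|L-2a_p|\big).$$
Both are integer-valued on the integers and $128$-Lipschitz, and $w$ does not depend on the bits. Taking $p=k$ in (10), and then $l=k$, gives
$$\varphi(a_k)=F_k+\Delta_kx_k\qquad\text{and}\qquad w(2a_k)=-2F_k .$$
For every $a$, the triangle inequality gives
$$\varphi(a)+w(a+a_k)\ge\min_{l,p}\big(F_l+\Delta_lx_l-2F_p+128\,|a_k+a_l-2a_p|\big).$$
The term with $l=p=k$ equals $\Delta_kx_k-F_k$. By (10), every other term is at least $\Delta_k-F_k$. Therefore
$$\varphi(a)+w(a+a_k)\ge\varphi(a_k)+w(2a_k). \tag{11}$$

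*The services.* Put $r:=\lfloor c/(128n)\rfloor$, so that $c/768\le n'r\le c/256$. Every data flow has the service curve
$$v_L:=r\big(128L+w(L)-w(0)\big).$$
Its increments lie between $0$ and $256r\le c/n'$. So $R_L:=cL-n'v_L$ is non-decreasing, and $R_0=0$.

With $a_{m+1}:=0$, let $G_k:=R_{2a_k}-R_{2a_{k+1}}\ge0$. The service curve of guard $k$ is $0$ for $L<2a_k$ and $G_k$ for $L\ge2a_k$. Any remaining flows have the zero curve. The guards' curves sum to at most $R_L$ at each $L$, so the system is schedulable at capacity $c$.

*The arrivals.* Guard $k$ receives $G_k$ tasks in slot $s_k$. A data flow's arrivals are given by
$$Q_i:=r\big(128\,i+\varphi(t-i)-\varphi(t)\big),\qquad0\le i\le t ,$$
which starts at $0$ and is non-decreasing.

For $i\le t$ and $a=t-i$, the sum $Q_i+v_{t_k-i}$ equals $r(\varphi(a)+w(a+a_k))$ plus a term that does not depend on $i$. By (11), it is least at $i=s_k$. For $i>t$, we have $Q_i\ge Q_t+2ct\ge Q_{s_k}+v_{2a_k}$. So (L1) holds with $B_k=v_{2a_k}$.

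Guard $l$ is owed $G_l$ tasks by time $t_l$, because starting slots $i\le s_l$ give $v_{t_l-i}=G_l$, and later ones give $Q_i\ge G_l$. None of these tasks arrives before slot $s_l$. Summing over $l\ge k$ gives $R_{2a_k}=2ca_k-n'B_k$, which is (L2).

Finally,
$$Q_{s_k}-Q_{s_m}=r\big(128(s_k-s_m)+F_k-F_m\big)+r\Delta_kx_k ,$$
and
$$r\Delta_k\ge\frac{ra_k}{5N}\ge\frac{2^{18}\,\varepsilon ca_k}{3840\,n'}\ge\frac{64\,\varepsilon ca_k}{n'} .$$
So (L3) holds, and Lemma 4.1 applies. ∎

**Proof of Theorem 5.3.** Put $r:=c/n$ and $\rho:=\lfloor r/n\rfloor$. Every flow has the service curve $v_L=rL$, except that $v_{t+1}=r(t+1)-\rho$. Offering each flow $r$ tasks per slot guarantees this system without memory.

*The arrivals.* For each flow, choose $x_1,\dots,x_{t-1}\in\{0,\dots,\rho\}$, set $x_0=x_t=0$, and let $Q_i=ri+x_i$ for $i\le t$. Each flow receives $4ct$ tasks in slot $t$ and none later.

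For $j\le t$, every flow is owed $rj$ tasks by time $j$, which exhausts the capacity. So $D_t=Q_t=rt$ for every choice, and all schedules and reports from slot $t$ on are determined by $\sigma_t$.

For $k>t$, let $O_k:=\min_{i\le t}(Q_i+v_{k-i})$. Then
$$O_k=\begin{cases}rk-\rho+x_{k-t-1}&\text{if } k\le2t+1,\\ rk&\text{otherwise.}\end{cases}$$
In particular, $rk-\rho\le O_k\le rk$. The burst in slot $t$ makes starting slots in $(t,2t]$ irrelevant. So $U_j(k)=(O_k-D_j)^+$ whenever $t\le j\le2t$, $k\ge j$, and $k>t$.

*What a report reveals.* Fix a flow $\omega$ and a time $j$ with $t<j\le2t$. We claim that the least service to $\omega$, over all feasible schedules in slot $j-1$, is
$$p:=O^\omega_j-D^\omega_{j-1}.$$
By (2), no feasible schedule serves less, and $p\le c$. Each of the other flows has already received at least $r(j-1)-\rho$ tasks. So $D^\omega_{j-1}\le r(j-1)+(n-1)\rho$, and $p\ge r-n\rho\ge0$.

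Every queue holds at least $c$ tasks in this slot. Say that a flow's $h$th task is *due by* $k$ if $h\le O_k$. Serve $p$ tasks from $\omega$, and serve $c-p$ tasks from the other flows, earliest due first. For each $k\ge j$, there are two cases.

- If another flow still has a task due by $k$, then all $c$ tasks served were due by $k$. So $\sum_{\omega'}U^{\omega'}_j(k)=\sum_{\omega'}U^{\omega'}_{j-1}(k)-c\le c(k-j)$.
- Otherwise, the sum is $O^\omega_k-O^\omega_j$. This is $0$ if $k=j$, and at most $r(k-j)+\rho\le c(k-j)$ if $k>j$.

So this schedule is feasible, which proves the claim.

Since $D^\omega_{j-1}$ is $rt$ plus the service given from slot $t$ on, the value $\sigma_t$ determines $O^\omega_j$ for all $t<j\le2t$. It therefore determines every $x^\omega_i$. So $\sigma_t$ takes at least $(\rho+1)^{n(t-1)}$ values, and $\rho+1>c/n^2$. ∎
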